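\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Od}{\mathcal O_d}
\newcommand{\X}{\mathcal X}
\newcommand{\dn}{\partial_n}
\newcommand{\bd}{\partial\Omega}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Robust Stackelberg controllability for the heat equation with all controls on an analytic boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the robust Stackelberg strategy for the heat equation when the leader and the follower both act on the boundary, the disturbance acts in the whole domain, and the cost functional carries no weights. Assume that the boundary is connected and real-analytic, and that the follower's observation region contains a neighbourhood of the boundary; it may be the whole domain. We prove that, for targets decaying fast enough at the final time, the leader can drive the state to zero in any time and from any open part of the boundary. This holds for every bounded measurable follower profile, every price of the follower, and every disturbance parameter above the threshold below which no saddle point exists. For a large disturbance parameter, we also treat observation regions whose interface reaches the boundary only inside the leader's region. The main tool is a quantitative antilocality theorem for fourth order systems: if a solution vanishes on an analytic boundary, smallness of two more traces propagates along that boundary, although the fourth trace is unknown.
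\end{abstract}

\noindent\textbf{Keywords:} hierarchic control, robust control, boundary controllability, antilocality, Carleman estimates.

\noindent\textbf{MSC2020:} 93B05; 49K35; 35B60; 35K05.

\section{Introduction}

A controlled process often has to meet several goals, each assigned to a different agent. In the hierarchic control of J.-L. Lions \cite{Lions}, a \emph{follower} solves an optimal control problem, and a \emph{leader}, who anticipates this reaction, is responsible for a controllability goal. For parabolic equations with distributed controls, null and exact controllability in this framework were obtained in \cite{AFS,AFGS}. In \cite{HT}, the follower's problem was replaced by a robust one in the sense of \cite{BTZ}, so that the follower plays against the worst disturbance.

Boundary controls were considered in \cite{AFdS} and, in the robust setting, by Hern\'andez-Santamar\'ia and Peralta \cite{HP}. The latter paper treats a boundary follower with a distributed leader. It also treats a boundary leader with a distributed follower, provided that the follower and the disturbance are confined to sets adjacent to the leader and separated from the observation region. With both controls on the boundary, it obtains a result only after removing the disturbance and inserting in the follower's cost a weight that forces the follower to switch off at $t=0$ and $t=T$. The follower's price has to be large in all three cases. The unweighted robust problem with all controls on the boundary is left open in \cite[Sections 4 and 5]{HP}. The recent paper \cite{Villa} also places both controls on the boundary, but there the costs are weighted and the controllability goal belongs to the follower.

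The open case is a controllability problem for two coupled equations with one boundary control. In dimension greater than one, such problems have mainly been solved under a geometric control condition \cite{AL} or in cylinders \cite{BBGO}; see the survey \cite{ABGT}. Here we solve it for analytic boundaries and a large class of observation regions, with no condition on the size or position of the control regions.

\subsection{The problem and its formulation}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected open set with $C^\infty$ boundary and outward normal $n$. Let $T>0$, $Q=\Omega\times(0,T)$ and $\Sigma=\bd\times(0,T)$. The leader acts on a nonempty open set $\Gamma\subset\bd$. The follower acts on the boundary through a real profile $\rho\in L^\infty(\bd)$, which may be the characteristic function of any measurable set. Since it requires no extra work, we also let the follower act in an open set $\mathcal B\subset\subset\Omega$. The problem with all controls on the boundary is the case $\mathcal B=\emptyset$. The state equation is
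\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y=\psi+\chi_{\mathcal B}v_2&\text{in }Q,\\
y=\chi_\Gamma h+\rho v_1&\text{on }\Sigma,\\
y(\cdot,0)=y^0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $h\in L^2(\Gamma\times(0,T))$ is the leader, $v=(v_1,v_2)\in L^2(\Sigma)\times L^2(\mathcal B\times(0,T))$ is the follower, $\psi\in L^2(Q)$ is the disturbance, and $y^0\in H^{-1}(\Omega)$. The solution, defined by transposition, belongs to $L^2(Q)\cap C([0,T];H^{-1}(\Omega))$; see \cite{LM}. Given a nonempty open set $\Od\subset\Omega$, a target $y_d\in L^2(\Od\times(0,T))$ and $\ell,\gamma>0$, we set
\[
J(v,\psi;h)=\frac12\iint_{\Od\times(0,T)}|y-y_d|^2\,dx\,dt+\frac{\ell^2}2\|v\|_{L^2}^2-\frac{\gamma^2}2\|\psi\|_{L^2(Q)}^2 .
\]
We allow $\gamma=\infty$, which means that $\psi=0$ and $\gamma^{-2}=0$. The strategy has two stages.
\begin{enumerate}
\item[(i)] For each $h$, find the saddle point $(\bar v,\bar\psi)$, that is, the pair such that
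\[
J(\bar v,\psi;h)\le J(\bar v,\bar\psi;h)\le J(v,\bar\psi;h)\qquad\text{for all }v,\psi.
\]
\item[(ii)] Find the leader $h$ of minimal norm such that the state associated with $(h,\bar v,\bar\psi)$ vanishes at time $T$.
\end{enumerate}
Let $\gamma_*$ be the norm of the map $\psi\mapsto y|_{\Od\times(0,T)}$ between $L^2$ spaces, all other data being zero. Stage (i) has a unique solution if $\gamma>\gamma_*$, and none if $\gamma<\gamma_*$ (Proposition \ref{saddle}). As usual, the target must decay at the final time. We measure this with the weight
\[
\varrho(t)=\exp\big(2(T-t)^{-4}\big).
\]

\begin{definition}
Let $\gamma>\gamma_*$. System \eqref{state} is \emph{robustly Stackelberg null controllable} if there is $C>0$ such that, for all $y^0\in H^{-1}(\Omega)$ and all $y_d$ with $\varrho y_d\in L^2(\Od\times(0,T))$, stage \textup{(ii)} has a solution $h$ with
\[
\|h\|_{L^2(\Gamma\times(0,T))}\le C\big(\|y^0\|_{H^{-1}(\Omega)}+\|\varrho y_d\|_{L^2(\Od\times(0,T))}\big).
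\]
\end{definition}

\subsection{Main results}

\begin{theorem}\label{main1}
Assume that $\bd$ is connected and real-analytic and that $\Omega\setminus\Od$ is compact; for instance, $\Od=\Omega$. Then \eqref{state} is robustly Stackelberg null controllable for every $T>0$, every nonempty open set $\Gamma\subset\bd$, every $\rho\in L^\infty(\bd)$, every open set $\mathcal B\subset\subset\Omega$, every $\ell>0$ and every $\gamma\in(\gamma_*,\infty]$.
\end{theorem}

The range of $\gamma$ is optimal, except possibly for its endpoint. The follower may be arbitrarily cheap, so the result is not a perturbation of the controllability of the heat equation. Taking $\rho=0$, we also get a boundary leader with a distributed follower and a disturbance in the whole domain. For these geometries, this answers the second question of \cite[Section 5]{HP}.

Other observation regions and other boundaries are covered by the following hypothesis, which is weaker than that of Theorem \ref{main1}:
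\begin{equation}\tag{H}\label{H}
\parbox{0.86\textwidth}{$\Gamma$ meets every connected component of $\bd$, and every point of $\bd\setminus\Gamma$ has a neighbourhood in $\R^N$ in which $\bd$ is real-analytic and which does not meet $\Omega\cap\partial\Od$.}
\end{equation}

\begin{theorem}\label{main2}
Assume \eqref{H} and $\mathcal B=\emptyset$. There is a finite $\gamma_0\ge\gamma_*$, depending only on $\Omega$, $\Od$ and $T$, such that \eqref{state} is robustly Stackelberg null controllable for every $\rho\in L^\infty(\bd)$, every $\ell>0$ and every $\gamma\in(\gamma_0,\infty]$.
\end{theorem}

Let us describe the difficulty when $\Od=\Omega$ and $\mathcal B=\emptyset$. The first component of the adjoint state then satisfies
\[
(\Delta^2-\partial_t^2-\gamma^{-2})\varphi=0\ \text{ in }Q,\qquad \varphi=0,\quad\Delta\varphi=-\ell^{-2}\rho^2\dn\varphi\ \text{ on }\Sigma,
\]
and only $\dn\varphi$ is observed on $\Gamma$. Thus we know three of the four Cauchy data. These do not determine $\varphi$ near $\Gamma$, and estimates for the bi-Laplacian such as those of \cite{LRR,Zhu} use all four. One can continue $\dn\varphi$ analytically along the boundary, but only up to the edge of the follower's region, because $\rho$ is not analytic.

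We cross this edge by using that the relation between the traces $\Delta\varphi$ and $\dn\varphi$ is \emph{antilocal}: if both vanish on one side of a hypersurface of $\bd$, they vanish on the other. Theorem \ref{anti} is a quantitative form of this property, strong enough for null controllability. It has the following consequence, in which only one boundary condition is imposed outside $\Gamma$.

\begin{corollary}\label{plate}
Let $\bd$ be connected and real-analytic, and let $\Gamma\subset\bd$ be open and nonempty. If $u\in C^4(\overline\Omega)$ solves $\Delta^2u=\lambda u$ for some $\lambda\in\R$, with $u=0$ on $\bd$ and $\dn u=\Delta u=0$ on $\Gamma$, then $u\equiv0$.
\end{corollary}

The proofs draw on several known ideas. Liess \cite{Liess} derived antilocality, for powers of analytic elliptic operators, from the branching of the symbol. Garc\'ia-Ferrero and R\"uland \cite{GR} made this mechanism quantitative for some constant coefficient operators. Our use of the maximum principle follows the proof of Kashiwara's watermelon theorem, see \cite{Sj,DKSU}. Propagating smallness of low frequencies only is an idea of Laurent and L\'eautaud \cite{LL}. Analyticity in time is used for observability in \cite{AEWZ}, and for unique continuation of forward--backward systems in \cite{KT}. The last step is a compactness--uniqueness argument; see \cite{Olive} for this method in null controllability. To our knowledge, Theorem \ref{anti} and the way it is combined with a Carleman estimate are new.

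Section \ref{s2} solves the robust control problem and reduces stage (ii) to an observability inequality. Section \ref{s3} proves the antilocality theorem and Corollary \ref{plate}. Section \ref{s4} proves the observability inequality, and Section \ref{s5} collects some remarks.

\section{Existence, uniqueness and characterization of the saddle point}\label{s2}

We write
\[
\chi=\chi_{\Od},\qquad a=\gamma^{-2}-\ell^{-2}\chi_{\mathcal B},\qquad b=\ell^{-2}\rho^2 .
\]
Let $\mathcal TF$ be the solution of the heat equation with source $F\in L^2(Q)$ and zero initial and boundary data. Let $\mathcal DG$ be the solution with boundary datum $G\in L^2(\Sigma)$, zero source and zero initial datum. Then $\mathcal T^*F$ solves the backward Dirichlet problem with source $F$ and zero final datum. It belongs to $H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$, and $\mathcal D^*F=-\dn\mathcal T^*F$. By definition, $\gamma_*=\|\chi\mathcal T\|$.

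\begin{proposition}\label{saddle}
If $\gamma<\gamma_*$, then $J$ has no saddle point. If $\gamma>\gamma_*$, it has exactly one for each $h$, namely $\bar v=\ell^{-2}(\rho\,\dn q,-q|_{\mathcal B})$ and $\bar\psi=\gamma^{-2}q$, where $(y,q)$ is the unique solution of
\begin{equation}\label{opt}
\begin{cases}
y_t-\Delta y=aq,\qquad -q_t-\Delta q=\chi(y-y_d)&\text{in }Q,\\
y=\chi_\Gamma h+b\,\dn q,\qquad q=0&\text{on }\Sigma,\\
y(\cdot,0)=y^0,\qquad q(\cdot,T)=0&\text{in }\Omega.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
The part of $J$ that is quadratic in $\psi$ is $\frac12(\|\chi\mathcal T\psi\|^2-\gamma^2\|\psi\|^2)$. If $\gamma<\gamma_*$, then $\sup_\psi J=+\infty$ for every $v$. If $\gamma>\gamma_*$, then $J$ is convex in $v$ and concave in $\psi$, so its saddle points are its critical points. With $q=\mathcal T^*\chi(y-y_d)$, the Euler equations are the stated formulas. Finally, \eqref{opt} reads $y+\mathcal K\chi(y-y_d)=y^h$, where $y^h$ is the state for $v=0$, $\psi=0$, and $\mathcal K=\mathcal Db\mathcal D^*-\mathcal Ta\mathcal T^*$. This equation is uniquely solvable because $I+\chi\mathcal K\chi\ge1-\gamma_*^2\gamma^{-2}>0$.
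\end{proof}

For the same reason, if $\gamma>\gamma_*$ and $\varphi^T\in H_0^1(\Omega)$, the adjoint system
\begin{equation}\label{adj}
\begin{cases}
-\varphi_t-\Delta\varphi=\chi\theta,\qquad\theta_t-\Delta\theta=a\varphi&\text{in }Q,\\
\varphi=0,\qquad\theta=b\,\dn\varphi&\text{on }\Sigma,
\end{cases}
\end{equation}
has a unique solution $(\varphi,\theta)\in H^{2,1}(Q)\times L^2(Q)$ with $\varphi(T)=\varphi^T$ and $\theta(0)=0$. Testing the equation of $y$ with $\varphi$, and that of $\theta$ with $q$, we get
\begin{equation}\label{dual}
\langle y(T),\varphi^T\rangle=\langle y^0,\varphi(0)\rangle-\iint_Q\chi y_d\theta-\iint_{\Gamma\times(0,T)}h\,\dn\varphi .
\end{equation}
Suppose that all these solutions satisfy
\begin{equation}\label{obs}
\|\varphi(0)\|_{H_0^1(\Omega)}^2+\iint_Q\varrho^{-2}|\theta|^2\le C\iint_{\Gamma\times(0,T)}|\dn\varphi|^2 .
\end{equation}
Then the first two terms on the right of \eqref{dual} define a bounded linear form of $\dn\varphi|_{\Gamma\times(0,T)}$. Its Riesz representative in the closure of these traces is the leader of minimal norm, and it satisfies the required bound. So it suffices to prove \eqref{obs}.

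\section{Propagation of smallness along the boundary}\label{s3}

In this section, points of $\R^N$ are written $X=(x,X_N)$, the dot product is bilinear, and $B_r$ is the ball of radius $r$ centred at the origin. We assume that $\Gamma$ meets every component of $\bd$. We fix an open set $\mathcal N\subset\R^N$, containing $\bd\setminus\Gamma$, such that $\bd\cap\mathcal N$ is real-analytic. For a function $g$ on $\bd$ we put $\widehat g(\xi)=\int_{\bd}e^{-iX\cdot\xi}g\,d\sigma$.

\begin{definition}
Let $d\ge1$ and $K,c>0$. A pair $f,g\in L^1(\bd;\C^d)$ is \emph{$(K,c)$-admissible} if there are $u,R\in L^1(\Omega;\C^d)$ and a locally constant function $V:\mathcal N\to\C^{d\times d}$ such that
\begin{equation}\label{weak}
\int_\Omega u\cdot(\Delta^2w-Vw)=\int_\Omega R\cdot w+\int_{\bd}(f\cdot\dn w-g\cdot\Delta w)
\end{equation}
for every $w\in C_c^\infty(\mathcal N;\C^d)$ that vanishes on $\bd$, and
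\begin{equation}\label{size}
\|V\|\le cK^4,\qquad\|u\|_{L^1}+\|f\|_{L^1}+\|g\|_{L^1}\le1,\qquad\|R\|_{L^1}+\|f\|_{L^1(\Gamma)}+\|g\|_{L^1(\Gamma)}\le e^{-K}.
\end{equation}
\end{definition}

Identity \eqref{weak} is the weak form, in $\mathcal N$, of $\Delta^2u=V^{\mathsf T}u+R$ with boundary values $u=0$, $\dn u=g$ and $\Delta u=f$. No relation between $f$ and $g$ is assumed.

\begin{theorem}\label{anti}
There are $c,K_0>0$, depending only on $\Omega$, $\Gamma$ and $\mathcal N$, such that for all $d\ge1$ and $K\ge K_0$, every $(K,c)$-admissible pair satisfies
\[
|\widehat f(\xi)|+|\widehat g(\xi)|\le e^{-cK}\qquad\text{for all }\xi\in\C^N\text{ with }|\xi|\le cK .
\]
\end{theorem}

\subsection{Two families of test functions}

Here $\delta>0$ is small and constants depend only on $N$. Let $\phi$ be holomorphic on the polydisc of radius $5\delta^{-2}$ in $\C^{N-1}$, real at real points, with $|\phi|\le\delta^3$. We consider the domain $\{s>0\}$, where $s=X_N-\phi(x)$.

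Let $Z$ be the set of $\zeta=(\zeta_1,\zeta')\in\C^{N-1}$ such that $|\zeta-ze_1|<1/4$ for some $z\in\C$ with $1\le|z|\le2$. The function $\lambda(\zeta)=\zeta_1(1+\zeta'\cdot\zeta'/\zeta_1^2)^{1/2}$ is holomorphic on $Z$, and
\begin{equation}\label{root}
\lambda^2=\zeta\cdot\zeta,\qquad|\lambda-z|\le1/3 .
\end{equation}

Let $k\ge10$ and $m=\lceil k\rceil$. On the space $\mathcal P_m$ of vector-valued polynomials of degree at most $m$ in $(x,s)$ we use the norm
\[
\|A\|=\max_{\alpha,j}|A_{\alpha j}|,\qquad\text{where}\quad A=\sum_{|\alpha|+j\le m}A_{\alpha j}\frac{(\delta^2kx)^\alpha(\delta ks)^j}{\alpha!\,j!}.
\]
For complex $(x,s)$ we have
\begin{equation}\label{growth}
|A(x,s)|\le\|A\|\exp\big(\delta k(|x_1|+\dots+|x_{N-1}|+|s|)\big).
\end{equation}
Let $\Pi_j$ be Taylor truncation at degree $j$. The operator $A\mapsto\Pi_m(x_iA)$ has norm at most $m/(\delta^2k)\le2\delta^{-2}$. Hence, if $F(x)$ is a scalar holomorphic function on the polydisc of radius $4\delta^{-2}$, Cauchy's inequalities give
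\begin{equation}\label{mult}
\|\Pi_m(FA)\|\le2^{N-1}\sup|F|\,\|A\| .
\end{equation}

\begin{lemma}\label{wkb}
Let $\delta$ be small enough, depending only on $N$. Let $V$ be a $d\times d$ matrix with $\|V\|\le\delta^3k^4$, and let $P(x)$ be a $\C^{2d}$-valued polynomial of degree at most $m-1$. Then there are $\C^d$-valued polynomials $A_\zeta^\pm\in s\mathcal P_{m-1}$ and $\C^{2d}$-valued polynomials $P^\pm_\zeta(x)$ of degree at most $m-1$, holomorphic in $\zeta\in Z$, such that
\[
P_\zeta^++P_\zeta^-=P,\qquad\|A^\pm_\zeta\|+\|P^\pm_\zeta\|\le C\delta^{-1}\|P\|,
\]
and the functions $w_\zeta^\pm=e^{k(i\zeta\cdot x\mp\lambda s)}A^\pm_\zeta$ satisfy, for $|x|,|s|\le4$,
\begin{align*}
\big|e^{-k(i\zeta\cdot x\mp\lambda s)}k^{-4}(\Delta^2-V)w_\zeta^\pm\big|&\le e^{-k}\|P\|,\\
\big|e^{-ik\zeta\cdot x}(k^{-1}\dn w_\zeta^\pm,k^{-2}\Delta w^\pm_\zeta)|_{s=0}-P_\zeta^\pm\big|&\le e^{-k}\|P\| .
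\end{align*}
\end{lemma}

\begin{proof}
Put $D=k^{-1}(\partial_x,\partial_s)$. On $\mathcal P_m$ we have $\|D_{x_i}\|\le\delta^2$ and $D_s=\delta S$, where $S$ shifts the index $j$ and has norm one. In the variables $(x,s)$, the operators $k^{-4}\Delta^2$, $k^{-2}\Delta$ and $k^{-1}\dn$ differ from $(D\cdot D)^2$, $D\cdot D$ and $-D_s$ by polynomials in $D$ of degree at most four. The coefficients of these polynomials are holomorphic in $x$ and $O(\delta^3)$ on the polydisc of radius $4\delta^{-2}$.

Conjugation by $e^{k(i\zeta\cdot x\mp\lambda s)}$ replaces $D$ with $D+(i\zeta,\mp\lambda)$. By \eqref{root}, it turns $D\cdot D$ into
\[
\mp2\lambda D_s+2i\zeta\cdot D_x+D\cdot D=\mp2\lambda\delta S+O(\delta^2).
\]
Let $\mathcal Q^\pm$ be the conjugate of $k^{-4}(\Delta^2-V)$. Let $\mathcal R^\pm$ be the conjugate of $(k^{-1}\dn,k^{-2}\Delta)$, followed by restriction to $s=0$. For $A\in s\mathcal P_{m-1}$, put $A_1=SA|_{s=0}$. Using \eqref{mult}, we find
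\begin{align*}
\delta^{-2}\Pi_{m-2}\mathcal Q^\pm A&=4\lambda^2S^2A+O(\delta\|A\|),\\
\delta^{-1}\Pi_{m-1}\mathcal R^\pm A&=(-A_1,\mp2\lambda A_1)+O(\delta\|A\|).
\end{align*}
The map $A\mapsto(S^2A,A_1)$ is an isometry from $s\mathcal P_{m-1}$ onto the product of $\mathcal P_{m-2}$ and the polynomials in $x$ of degree at most $m-1$, with the maximum norm. Also $2/3\le|\lambda|\le7/3$. Hence, if the terms $O(\delta)$ are dropped, the map
\[
(A^+,A^-)\mapsto\Big(\delta^{-2}\Pi_{m-2}\mathcal Q^+A^+,\ \delta^{-2}\Pi_{m-2}\mathcal Q^-A^-,\ \delta^{-1}\Pi_{m-1}(\mathcal R^+A^++\mathcal R^-A^-)\Big)
\]
has an inverse bounded by an absolute constant. By a Neumann series, the map itself has a uniformly bounded inverse, holomorphic in $\zeta$. Let $(A_\zeta^+,A_\zeta^-)$ be the preimage of $(0,0,\delta^{-1}P)$, and let $P_\zeta^\pm=\Pi_{m-1}\mathcal R^\pm A^\pm_\zeta$.

The functions $\mathcal Q^\pm A_\zeta^\pm$ and $\mathcal R^\pm A^\pm_\zeta-P^\pm_\zeta$ have no Taylor terms of degree less than $m-1$. By \eqref{growth}, they are bounded by $C\delta^{-1}e^{Nk}\|P\|$ on the polydisc of radius $1/\delta$. By the Schwarz lemma, they are bounded on the polydisc of radius $4$ by $C\delta^{-1}e^{Nk}(4\delta)^{m-1}\|P\|$. This is at most $e^{-k}\|P\|$ for small $\delta$.
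\end{proof}

To localize these functions in $x$, we average in $\zeta$. For $z\in\C$, set
\[
\langle F\rangle_z=(k/\pi)^{(N-1)/2}\int_{\xi\in\R^{N-1},\ |\xi|\le1/8}e^{-k|\xi|^2}F(ze_1+\xi)\,d\xi .
\]

\begin{lemma}\label{loc}
Let $\beta=2^{-10}$. If $F$ is holomorphic and $|F|\le M$ on $\{|\zeta-ze_1|<1/4\}$, then
\[
|\langle e^{ik\zeta\cdot x}F\rangle_z|\le Ck^NMe^{-k(x_1\im z+\beta|x|^2)}\qquad\text{for all real }x\text{ with }|x|\le4 .
\]
\end{lemma}

\begin{proof}
Factor out $e^{ikzx_1}$ and rotate $\xi$ so that $\xi\cdot x=\xi_1|x|$. Replace each segment of integration in $\xi_1$ by the other three sides of the rectangle of height $|x|/50$ above it. The new contour lies in $|\xi|<1/4$. The real part of $-\xi\cdot\xi+i\xi_1|x|$ is at most $-|x|^2/100$ on the top side. On the vertical sides it is at most $-1/64\le-\beta|x|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{anti}}

Let $G_\kappa(X)=(\kappa/\pi)^{N/2}e^{-\kappa|X|^2}$, and let $\mu$ be the $\C^{2d}$-valued measure $(f,g)\,d\sigma$. We call a point of $\R^N$ \emph{good} if there are a neighbourhood $\mathcal U$ of it and $\varepsilon,c,K_0>0$ such that
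\begin{equation}\label{good}
|G_{\varepsilon K}*\mu|\le e^{-cK}\quad\text{in }\mathcal U
\end{equation}
for all $d$, all $K\ge K_0$ and all $(K,c)$-admissible pairs. The set of good points is open, and it contains $\Gamma$ and $\R^N\setminus\bd$. The convolution of two Gaussians is a wider Gaussian. Hence \eqref{good} persists when $\varepsilon$ is decreased, after shrinking $\mathcal U$ and adjusting $c$ and $K_0$. It follows that \eqref{good} holds, with a single choice of constants, on any compact set of good points.

Suppose that every point is good. Apply \eqref{good} on a ball $B_L$ containing the $1$-neighbourhood of $\Omega$, put $\kappa=\varepsilon K$, and use
\[
\widehat\mu(\xi)=e^{\xi\cdot\xi/4\kappa}\int_{\R^N}e^{-iX\cdot\xi}(G_\kappa*\mu)(X)\,dX .
\]
This gives $|\widehat\mu(\xi)|\le Ce^{L|\xi|+3|\xi|^2/\kappa}(e^{-cK}+e^{-\kappa/4})$, and the theorem follows with a smaller $c$. We therefore assume that the closed set $\mathcal F\subset\bd\setminus\Gamma$ of points that are not good is nonempty, and we seek a contradiction.

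\smallskip\noindent\emph{Step 1. Choice of a point and of the scales.}
Since $\Gamma$ meets every component of $\bd$, there are good points $X_*\in\bd$ arbitrarily close to $\mathcal F$. Take one, and let $X_0\in\mathcal F$ be nearest to it. If the distance is small enough, $X_0-X_*$ has a nonzero tangential component at $X_0$. Choose coordinates with $X_0=0$, with $e_1$ in the direction of this component, and with $e_N=-n(X_0)$. On $\mathcal F$ we have $X\cdot(X_0-X_*)\ge-|X|^2/2$ and, near the origin, $X_N=O(|X|^2)$. Thus $x_1\ge-C|X|^2$ on $\mathcal F$ near the origin.

Let $\delta$ be a small number, to be fixed in terms of $N$ only. Dilate the coordinates by a large factor depending on $\delta$. This multiplies $u,R,f,g,V$ by fixed constants, and it does not affect which points are good. After the dilation, $B_3\subset\mathcal N$ and $\Omega\cap B_3=\{X_N>\phi(x)\}\cap B_3$, with $\phi$ as in the previous subsection. Moreover, all points of
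\[
\mathcal E=\overline B_1\cap\{x_1\le-\delta\}
\]
are good. Take $\kappa=\varepsilon K$ such that \eqref{good} holds on $\mathcal E$. Then take $k=\varepsilon'K$ with $\varepsilon'$ so small that, for large $K$,
\[
k\le\delta\kappa,\qquad\|R\|_{L^1}\le e^{-8k},\qquad|G_\kappa*\mu|\le e^{-8k}\ \text{ on }\mathcal E .
\]
Finally, decrease the constant $c$ in \eqref{size} so that $\|V\|\le\delta^3k^4$.

We write $A\lesssim B$ if $A\le e^{C\delta k}B$ for all large $K$, uniformly over admissible pairs, with $C$ depending only on $N$. Powers of $k$, and constants depending on the choices just made, are absorbed by this notation. Let $\nu$ be the restriction to $B_2$ of the measure $(kf,-k^2g)\,d\sigma$. Then
\begin{equation}\label{nu}
\|G_\kappa*\nu\|_{L^1}\lesssim1,\qquad|G_\kappa*\nu|\lesssim e^{-4k}\ \text{ on }\mathcal E .
\end{equation}

Fix a unit vector $\mathbf e\in\C^{2d}$ and a point $Y=(Y',Y_N)$ with $|Y|\le\delta^3$. The function
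\[
F(x)=\exp\Big(\frac k4\big(2x\cdot Y'-|Y'|^2-(\phi(x)-Y_N)^2\big)\Big)
\]
satisfies $|F|\lesssim1$ on the polydisc of radius $4\delta^{-2}$. Put $P=\Pi_{m-1}(F\mathbf e)$. By \eqref{mult} and the Schwarz lemma, $\|P\|\lesssim1$, and $|P-F\mathbf e|\lesssim e^{-k}$ for $|x|\le4$. Apply Lemma \ref{wkb} and define
\[
p_z^\pm(x)=\langle e^{ik\zeta\cdot x}P_\zeta^\pm(x)\rangle_z\quad(1\le|z|\le2),\qquad p_z(x)=\langle e^{ik\zeta\cdot x}\rangle_z\,P(x)\quad(|z|\le2).
\]
These functions are entire in $x$ and holomorphic in $z$, and $p_z=p_z^++p_z^-$ for $1\le|z|\le2$. Since $\langle e^{ik\zeta\cdot x}\rangle_0=e^{-k|x|^2/4}+O(e^{-k/128})$ for real $x$,
\begin{equation}\label{p0}
\big|p_0(x)-e^{-k|X-Y|^2/4}\mathbf e\big|\lesssim e^{-k/128}\qquad\text{for }X\in\bd\cap B_2 .
\end{equation}
Our aim is to show that $\nu(p_0)=\int p_0\cdot d\nu$ is exponentially small.

\smallskip\noindent\emph{Step 2. Real values of $z$.}
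Fix a sign, and let $\pm z\in[1,2]$ and $W=\langle w^\pm_\zeta\rangle_z$. By \eqref{root}, $\pm\re\lambda\ge2/3$ when $|\zeta-ze_1|<1/4$. By Lemmas \ref{wkb} and \ref{loc}, in $\overline\Omega\cap B_2$ we have
\[
|(\Delta^2-V)W|\lesssim e^{-k},\qquad|\partial^\alpha W|\lesssim e^{-k(\beta|x|^2+2s/3)}\quad(|\alpha|\le4).
\]
On $\bd\cap B_2$ we have $W=0$ and $|(k^{-1}\dn W,k^{-2}\Delta W)-p_z^\pm|\lesssim e^{-k}$. At each point of $\overline\Omega\cap B_2\setminus B_1$, either $|x|\ge1/2$ or $s\ge1/2$. Now use \eqref{weak} with the product of $W$ and a cut-off function supported in $B_2$ and equal to one on $B_1$. We obtain
\begin{equation}\label{real}
|\nu(p_z^\pm)|\lesssim e^{-\beta k/4}\qquad\text{for }\pm z\in[1,2].
\end{equation}

\smallskip\noindent\emph{Step 3. Complex values of $z$.}
Let $p$ be one of $p_z^+,p_z^-,p_z$. By \eqref{growth} and Lemma \ref{loc}, for real $x,x'$,
\[
|p(x+ix')|\lesssim e^{4k|x'|}\times
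\begin{cases}e^{-k(x_1\im z+\beta|x|^2)}&\text{if }|x|\le4,\\ e^{4k|x|}&\text{for all }x.\end{cases}
\]
Put $\widetilde p(x)=\int_{\R^N}p(x+ix')G_\kappa(X')\,dX'$, where $X'=(x',X_N')$. Since $\int e^{4k|X'|}G_\kappa(X')\,dX'\le Ce^{8k^2/\kappa}\lesssim1$, the function $\widetilde p$ obeys the same bounds with $x'=0$. The mean value property of entire functions gives $G_\kappa*\widetilde p=p$, so that $\nu(p)=\int_{\R^N}\widetilde p\cdot(G_\kappa*\nu)$. Define
\[
\nu^\sharp(p)=\int_{B_1}\widetilde p\cdot(G_\kappa*\nu)\,dX .
\]
We claim that
\begin{align}
|\nu^\sharp(p)-\nu(p)|&\lesssim e^{-\beta k/4}&&\text{if $z$ is real},\label{cl1}\\
|\nu^\sharp(p)|&\lesssim1&&\text{if }\im z\ge0,\label{cl2}\\
|\nu^\sharp(p)|&\lesssim e^{k(\im z)^2/4\beta}&&\text{if }\im z\le0.\label{cl3}
\end{align}
For \eqref{cl1}, we integrate over the complement of $B_1$. The points within distance $1/4$ of the support of $\nu$ satisfy $1/2\le|x|\le4$, so $|\widetilde p|\lesssim e^{-\beta k/4}$ there. The other points contribute $\lesssim e^{8k-\kappa/64}\le e^{-k}$, for small $\delta$. For \eqref{cl2}, note that $|\widetilde p|\lesssim e^{2k}$ on $\mathcal E$ and $|\widetilde p|\lesssim1$ on $B_1\setminus\mathcal E$, and use \eqref{nu}. Estimate \eqref{cl3} follows by maximizing $|\im z||x|-\beta|x|^2$.

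\smallskip\noindent\emph{Step 4. The maximum principle.}
Below, $c_1,\dots,c_4$ are positive absolute constants. The functions $z\mapsto\nu^\sharp(p_z^\pm)$ are holomorphic on the half-annulus $\{1\le|z|\le2,\ \im z\ge0\}$, where they are $\lesssim1$. By \eqref{real} and \eqref{cl1}, each of them is $\lesssim e^{-\beta k/4}$ on one of the two straight sides. By the two-constants theorem, both are $\lesssim e^{-c_1k}$ on the disc $\{|z-3i/2|\le1/4\}$.

Their sum $H(z)=\nu^\sharp(p_z)$ is holomorphic on the whole disc $|z|\le2$. Apply the two-constants theorem again, in the upper half-disc with the small disc removed. By Hopf's lemma, the harmonic measure of the small disc is at least a constant times $\im z$ for $|z|\le1/2$. Together with \eqref{cl2} and \eqref{cl3}, this gives for $|z|\le1/2$
\[
k^{-1}\log|H(z)|\le C\delta+\begin{cases}-c_2\im z&\text{if }\im z\ge0,\\(\im z)^2/4\beta&\text{if }\im z\le0.\end{cases}
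\]
Since $\log|H|$ is subharmonic, averaging over the circle $|z|=r\le1/2$ yields
\[
k^{-1}\log|H(0)|\le C\delta-c_2r/\pi+r^2/4\beta .
\]
Taking for $r$ a small absolute constant, we get $|H(0)|\lesssim e^{-c_3k}$.

Now use \eqref{cl1} and \eqref{p0}, recall that $\mathbf e$ is arbitrary, and add the contribution of $\mu$ outside $B_2$, which is $\lesssim e^{-k/4}$. We conclude that $|G_{k/4}*\mu(Y)|\lesssim e^{-c_4k}$ for $|Y|\le\delta^3$. Fix $\delta$ so small that the implicit factor $e^{C\delta k}$ is at most $e^{c_4k/2}$. Then the origin is good, which contradicts $X_0\in\mathcal F$. \qed

\begin{proof}[Proof of Corollary \ref{plate}]
We may assume that $u$ is real. After normalization, $(\Delta u,\dn u)$ is $(K,c)$-admissible for all large $K$. Letting $K\to\infty$ in Theorem \ref{anti}, we get $\dn u=\Delta u=0$ on $\bd$. Hence $u$ and its derivatives of order at most two vanish on $\bd$. Multiplying the equation by $X\cdot\nabla u+\frac N2u$ and integrating gives $2\|\Delta u\|_{L^2}^2=0$, so $u=0$.
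\end{proof}

\section{Null controllability}\label{s4}

We assume \eqref{H} throughout. From now on $x$ denotes a point of $\R^N$, and $\|\cdot\|$ is the $L^2$ norm on $\Omega$ or on $\bd$. Let $\X=(H^2\cap H_0^1)(\Omega)\times L^2(\Omega)$, the first factor being normed by $\|\Delta\cdot\|$. A \emph{solution} on a time interval $I$ is a pair $U=(\varphi,\theta)\in L^2_{\rm loc}(I;\X)$ such that $-\varphi_t-\Delta\varphi=\chi\theta$ and
\begin{equation}\label{wtheta}
\frac d{dt}\int_\Omega\theta w=\int_\Omega(\theta\Delta w+a\varphi w)-\int_{\bd}b\,\dn\varphi\,\dn w\qquad\text{for all }w\in H^2\cap H_0^1 .
\end{equation}
This is the weak form of \eqref{adj}, with no initial or final condition. In Sections \ref{s41} and \ref{s42}, constants depend on $\ell,\gamma,\rho$ only through upper bounds for $\|a\|_\infty$ and $\|b\|_\infty$.

\subsection{An estimate for the low frequencies of the normal derivative}\label{s41}

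\begin{lemma}\label{analytic}
Let $0<s\le1$, and let $U$ be a solution on $I=(t-s,t+s)$ with $M=\|U\|_{L^2(I;\X)}<\infty$. Then $U$ extends holomorphically, with values in $\X$, to a disc of centre $t$ and radius $s/C$. On this disc $\|U\|_\X\le Cs^{-1/2}M$.
\end{lemma}

\begin{proof}
Let $\eta\in C_c^\infty(I)$. Denote by $\widetilde U=(\widetilde\varphi,\widetilde\theta)$ and $F$ the Fourier transforms in time of $\eta U$ and $\eta'U$, at a frequency $\nu$ with $|\nu|\ge1$. The resolvents $(\pm i\nu-\Delta)^{-1}$ of the Dirichlet Laplacian have norm at most $|\nu|^{-1}$ on $L^2$ and on $H^2\cap H_0^1$, and norm at most one from $L^2$ to $H^2\cap H_0^1$. We also have $\|\dn w\|\le C\|\Delta w\|^{3/4}\|w\|^{1/4}$ on $H^2\cap H_0^1$. So the first equation gives
\[
\|\Delta\widetilde\varphi\|\le\|\widetilde\theta\|+|\nu|^{-1}\|F\|_\X,\qquad\|\widetilde\varphi\|+\|\dn\widetilde\varphi\|\le C|\nu|^{-1/4}\|\widetilde\theta\|+C|\nu|^{-1}\|F\|_\X .
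\]
Testing the transform of \eqref{wtheta} with $(i\nu-\Delta)^{-1}\overline{\widetilde\theta}$ gives
\[
\|\widetilde\theta\|\le C(\|\widetilde\varphi\|+\|\dn\widetilde\varphi\|)+|\nu|^{-1}\|F\|_\X .
\]
Hence $|\nu|\|\widetilde U\|_\X\le C\|F\|_\X$ for large $|\nu|$. By Plancherel's theorem,
\[
\|(\eta U)_t\|_{L^2(I;\X)}\le C\big(\|\eta U\|_{L^2(I;\X)}+\|\eta'U\|_{L^2(I;\X)}\big).
\]
Since $U_t$ is again a solution, we can iterate on $j$ nested intervals. This bounds $\partial_t^jU$ by $(Cj/s)^jM$ in $L^2(t-s/2,t+s/2;\X)$, and the lemma follows from the Sobolev inequality in time.
\end{proof}

\begin{proposition}\label{low}
In the setting of Lemma \ref{analytic}, let $g=\dn\varphi(t)$ and $O=\|\dn\varphi\|_{L^2(\Gamma\times I)}$. Then, for all $K\ge C/s$,
\[
\sup_{\xi\in\C^N,\ |\xi|\le K}|\widehat g(\xi)|\le e^{-K}M+e^{CK}O .
\]
\end{proposition}

\begin{proof}
We may assume $M>0$. Apply the two-constants theorem to a primitive in time of $\dn\varphi|_\Gamma$, on the disc of Lemma \ref{analytic} slit along its real diameter. With Cauchy's inequalities, this gives $\alpha\in(0,1)$ and $C_0$ such that, for all $j\ge0$,
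\begin{equation}\label{jets}
\|\partial_t^j\varphi(t)\|_{H^2}\le C_0s^{-1/2}(C_0j/s)^jM,\qquad\|\partial_t^j\dn\varphi(t)\|_{L^2(\Gamma)}\le C_0s^{-1/2}(C_0j/s)^jO^\alpha M^{1-\alpha}.
\end{equation}

By \eqref{H}, we can take for $\mathcal N$ a thin tubular neighbourhood of an open part of $\bd$ containing $\bd\setminus\Gamma$, such that $\mathcal N\cap\mathcal B=\emptyset$ and $\chi|_{\mathcal N\cap\Omega}$ extends to a locally constant function on $\mathcal N$. Let $w\in C_c^\infty(\mathcal N)$ vanish on $\bd$. Use $\chi w$ in \eqref{wtheta} and substitute $\chi\theta=-\varphi_t-\Delta\varphi$. The terms containing $\varphi_t$ cancel, and we get
\begin{equation}\label{fourth}
\int_\Omega\varphi\,\Delta^2w=\int_\Omega(\varphi_{tt}+\chi\gamma^{-2}\varphi)w-\int_{\bd}\dn\varphi\,(\chi b\,\dn w+\Delta w).
\end{equation}
The same identity holds for all time derivatives of $\varphi$.

Let $J=\lceil K\rceil$ and $\Lambda=eC_0(2J+2)/s$, so that $(C_0j/s)^j\le(\Lambda/e)^j$ for $j\le2J+2$. With a large constant $C_1$, define
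\[
u=\frac{s^{1/2}}{C_1M}\Big(\Lambda^{-2j}\partial_t^{2j}\varphi(t)\Big)_{0\le j\le J},\qquad\mathbf g=\dn u,
\]
and put $\mathbf f=-\chi b\,\mathbf g$ on $\bd\cap\mathcal N$ and $\mathbf f=0$ elsewhere. By \eqref{fourth}, the pair $(\mathbf f,\mathbf g)$ satisfies \eqref{weak} with $V^{\mathsf T}=\Lambda^2S+\chi\gamma^{-2}I$, where $S$ is the shift matrix. Only the last component of $R$ is nonzero, and $\|R\|_{L^1}\le\Lambda^2e^{-2J}$ by \eqref{jets}.

Let $c$ be the constant of Theorem \ref{anti}. If $Ks$ is large enough, then $\|V\|\le cK^4$ and $\|R\|_{L^1}\le e^{-K}/2$. If moreover $(O/M)^\alpha\le e^{-K}/2$, then \eqref{jets} shows that $(\mathbf f,\mathbf g)$ is $(K,c)$-admissible. In this case $|\widehat g(\xi)|\le C_1s^{-1/2}e^{-cK}M$ for $|\xi|\le cK$. Otherwise $M\le Ce^{K/\alpha}O$, and the trivial bound $|\widehat g(\xi)|\le Cs^{-1/2}e^{C|\xi|}M$ gives $|\widehat g(\xi)|\le e^{CK}O$ for the same $\xi$. Replacing $K$ by $2K/c$ completes the proof.
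\end{proof}

\subsection{The Carleman estimate}\label{s42}

\begin{proposition}\label{carl}
There are $t_2\in(0,T)$ and $C>0$ such that every solution $U\in L^2(0,T;\X)$ satisfies
\begin{equation}\label{carleq}
\int_0^T\varrho^{-2}\|U\|_\X^2\,dt\le C\int_0^{t_2}\|U\|_\X^2\,dt+C\iint_{\Gamma\times(0,T)}|\dn\varphi|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $U$ is real. Put
\[
\tau=T-t,\qquad\Phi=\frac{|x|^2}{2\tau^2}-\frac1{\tau^4},\qquad\omega=\frac4{\tau^5}.
\]
Let $\tau_1>0$ be small, $t_1=T-\tau_1$ and $t_2=T-\tau_1/2$. Take a smooth function $\eta(t)$ with values in $[0,1]$, equal to zero for $t\le t_1$ and to one for $t\ge t_2$. Set
\[
w=\eta e^\Phi\varphi,\qquad z=\eta e^\Phi\theta,\qquad M_0=\|U\|_{L^2(0,t_2;\X)},\qquad O=\|\dn\varphi\|_{L^2(\Gamma\times(0,T))}.
\]
Unmarked time integrals are over $(t_1,T)$. Constants $C$ do not depend on $\tau_1$, while constants $C'$ may. All the integrals below are finite, and there are no terms at $t=T$, because $\varphi\in H^{2,1}(Q)$ and $e^\Phi$ decays faster than any power of $\tau$.

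\smallskip\noindent\emph{Step 1. Estimate of $w$.}
Let $\Psi=|\nabla\Phi|^2-\Phi_t=\omega+|x|^2(\tau^{-4}-\tau^{-3})$. For $\tau\le1$ we have $\Psi\ge\omega$, $x\cdot\nabla\Psi\ge0$ and $|\Psi_t|\le C\tau^{-6}$. The first equation becomes $L_1w+L_2w=\chi z-\eta'e^\Phi\varphi$, where
\[
L_1=-\Delta-\Psi,\qquad L_2=-\partial_t+\tau^{-2}(2x\cdot\nabla+N).
\]
For $w\in H^2\cap H_0^1$, Rellich's identity reads
\begin{equation}\label{rellich}
\re\int_\Omega(-\Delta w)\overline{(2x\cdot\nabla w+Nw)}=2\|\nabla w\|^2-\int_{\bd}(x\cdot n)|\dn w|^2 .
\end{equation}
It gives
\[
2\iint L_1w\,L_2w=\iint\Big(4\tau^{-2}|\nabla w|^2+(2\tau^{-2}x\cdot\nabla\Psi-\Psi_t)w^2\Big)-2\int\tau^{-2}\!\int_{\bd}(x\cdot n)|\dn w|^2 .
\]
Since $\|\nabla w\|^2=\int_\Omega(wL_1w+\Psi w^2)$, we also have
\[
4\tau^{-2}\|\nabla w\|^2\ge(16\tau^{-7}-8\tau^{-4})\|w\|^2-\tfrac12\|L_1w\|^2 .
\]
Set $E(t)=\tau^{-7/2}\|w\|+\|L_1w\|$. For small $\tau_1$ we obtain
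\begin{equation}\label{e1}
\int E^2\le C\int\big(\|z\|^2+\tau^{-2}\|\dn w\|^2\big)+C'M_0^2 .
\end{equation}

\smallskip\noindent\emph{Step 2. Estimate of $z$.}
Let $F\in L^2(Q)$ be supported in a compact subinterval of $(t_1,T)$, and let $Z=e^{-\Phi}\mathcal T^*(e^\Phi F)$. Then $Z$ vanishes near $t=T$, and
\[
-Z_t+(\omega-\Delta)Z=F+2\tau^{-2}x\cdot\nabla Z+O(\tau^{-4})Z .
\]
Multiply by $(\omega-\Delta)Z$ and integrate. The term containing $Z_t$ is nonnegative, because $\omega$ is increasing in $t$. Since $\omega\|Z\|+\omega^{1/2}\|\nabla Z\|\le2\|(\omega-\Delta)Z\|$, the last two terms on the right have norm at most $C\tau^{1/2}\|(\omega-\Delta)Z\|$, and they can be absorbed. Thus $\int\|Z\|_{H^2}^2\le C\int\|F\|^2$. By transposition,
\[
\iint zF=\iint(aw+\eta'e^\Phi\theta)Z-\int\!\!\int_{\bd}b\,\dn w\,\dn Z .
\]
Therefore
\begin{equation}\label{e2}
\int\|z\|^2\le C\int\big(\|w\|^2+\|\dn w\|^2\big)+C'M_0^2 .
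\end{equation}

\smallskip\noindent\emph{Step 3. The high frequencies of $\dn w$.}
Fix $t\in(t_1,T)$ and put $K=\varepsilon\tau^{-4}$. The number $\varepsilon\in(0,1)$ will be chosen in Step 4, independently of $\tau_1$. Write $w=w_1+w_2$, where $w_1$ is the projection of $w$ on the Dirichlet eigenfunctions with eigenvalues at most $2\omega$. Then
\[
\|w_1\|_{H^3}\le C\omega^{3/2}\|w\|\le C\tau^{-4}E,\qquad\|w_2\|_{H^2}\le C\|(\Delta+\omega)w\|\le C\tau^{-1/2}E .
\]
Extend $\dn w_1$ and $\dn w_2$ to functions $G_1\in H^2(\R^N)$ and $G_2\in H^1(\R^N)$ obeying these two bounds. Split $G_1+G_2=G^\flat+G^\sharp$ according to the frequencies $|\xi|\le K$ and $|\xi|>K$. By the trace inequality,
\[
\|G^\sharp\|_{L^2(\bd)}\le C\big(K^{-3/2}\|G_1\|_{H^2}+K^{-1/2}\|G_2\|_{H^1}\big)\le C\tau^{3/2}E .
\]
Let $\mathsf m(t)$ be the supremum of $|\widehat{\dn w}(\xi)|$ over real $\xi$ with $|\xi|\le K$. By Fourier inversion, $|\int_{\bd}G^\flat\dn w|\le CK^{N/2}\tau^{-4}E\,\mathsf m$. Since $\|\dn w\|^2=\int_{\bd}(G^\flat+G^\sharp)\dn w$, Young's inequality gives
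\begin{equation}\label{e3}
\tau^{-2}\|\dn w\|^2\le C\tau E^2+C\tau^{-4N-13}\mathsf m^2 .
\end{equation}

\smallskip\noindent\emph{Step 4. The low frequencies of $\dn w$.}
We have $\dn w=\eta e^\Phi g$ with $g=\dn\varphi(t)$, and
\[
e^{|x|^2/2\tau^2}=(\tau^2/2\pi)^{N/2}\int_{\R^N}e^{x\cdot p-\tau^2|p|^2/2}\,dp .
\]
So $\widehat{\dn w}(\xi)$ is $\eta e^{-\tau^{-4}}$ times a Gaussian average of $\widehat g(\xi+ip)$. Let $\varepsilon_1\in(0,1/2)$ satisfy $(1+\varepsilon)(1-\varepsilon_1)^4\ge1+\varepsilon/2$. Put $s=\varepsilon_1\tau$ and $M(t)=\|U\|_{L^2(t-s,t+s;\X)}$. For $|p|\le K$, we apply Proposition \ref{low} with $2K$ in place of $K$; this is allowed for small $\tau$. For $|p|>K$, we use $|\widehat g(\xi+ip)|\le Ce^{C|p|}s^{-1/2}M(t)$. Since $\tau^2K\to\infty$ as $\tau\to0$, this part contributes at most $Cs^{-1/2}e^{-\tau^2K^2/8}M(t)\le e^{-2K}M(t)$. Hence
\[
\mathsf m(t)\le2e^{-\tau^{-4}}\big(e^{-2K}M(t)+e^{C_2K}O\big),
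\]
where $C_2$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that $C_2\varepsilon\le1/2$. For small $\tau_1$ it follows that
\[
\tau^{-4N-13}\mathsf m^2\le e^{-2(1+\varepsilon)\tau^{-4}}M(t)^2+O^2 .
\]
If $|t'-t|<\varepsilon_1\tau$, then $(1+\varepsilon)\tau^{-4}\ge(1+\varepsilon/2)(T-t')^{-4}$. By Fubini's theorem,
\begin{equation}\label{e4}
\int\tau^{-4N-13}\mathsf m^2\le\int_{t_2}^Te^{-(2+\varepsilon)\tau^{-4}}\|U\|_\X^2\,dt+M_0^2+O^2 .
\end{equation}

\smallskip\noindent\emph{Step 5. Conclusion.}
The bounds of Step 3 give $\|w\|_{H^2}\le C(\omega\|w\|+\tau^{-1/2}E)\le C\tau^{-3/2}E$. Hence
\begin{equation}\label{e5}
e^{-\tau^{-4}}\|U\|_\X\le C\tau^{-6}(E+\|z\|)\qquad\text{for }t\ge t_2 .
\end{equation}
Let $\mathcal I=\int(E^2+\|z\|^2)$. Combining \eqref{e1}--\eqref{e5}, we obtain
\[
\mathcal I\le C\Big(\tau_1+\sup_{\tau\le\tau_1}\tau^{-12}e^{-\varepsilon\tau^{-4}}\Big)\mathcal I+C'(M_0^2+O^2).
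\]
Fix $\tau_1$ so small that the first term can be absorbed. Then \eqref{carleq} follows from \eqref{e5}.
\end{proof}

\subsection{The observability inequality}

It remains to remove the first term on the right of \eqref{carleq}. We call a solution on $(0,T)$ \emph{invisible} if it belongs to $L^2(0,T';\X)$ for all $T'<T$ and satisfies
\[
\dn\varphi=0\ \text{ on all of }\Sigma,\qquad\theta=\mathcal T(a\varphi).
\]
In particular $\theta(0)=0$. This notion involves neither $b$ nor $\Gamma$.

\begin{lemma}\label{compact}
Let $U_j\in L^2(0,T;\X)$ be solutions corresponding to coefficients $(a_j,b)$, where $a_j\to a$ uniformly. Assume that $\theta_j(0)=0$, that $\|U_j\|_{L^2(0,t_2;\X)}=1$, and that $\dn\varphi_j\to0$ in $L^2(\Gamma\times(0,T))$. Then there is a nonzero invisible solution for the coefficient $a$.
\end{lemma}

\begin{proof}
Let $T'\in(t_2,T)$. By Proposition \ref{carl}, $U_j$ is bounded in $L^2(0,T';\X)$, so $\varphi_j$ is bounded in $H^{2,1}(\Omega\times(0,T'))$. By the Aubin--Lions lemma, along a subsequence independent of $T'$, both $\varphi_j$ and $\dn\varphi_j$ converge strongly in $L^2$ on $(0,T')$. Hence so does $\theta_j=\mathcal T(a_j\varphi_j)+\mathcal D(b\,\dn\varphi_j)$. Maximal regularity for the backward equation, after a cut-off in time, shows that $\varphi_j$ converges strongly in $H^{2,1}(\Omega\times(0,t_2))$. The limit $U$ is thus a nonzero solution with $\theta(0)=0$ and $\dn\varphi=0$ on $\Gamma\times(0,T)$. Letting $K\to\infty$ in Proposition \ref{low}, we find that $\dn\varphi=0$ on $\Sigma$.
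\end{proof}

\begin{proposition}\label{uniq}
Every invisible solution vanishes in each of the following cases.
\begin{enumerate}
\item[\textup{(a)}] $\Omega\setminus\Od$ is compact.
\item[\textup{(b)}] $\mathcal B=\emptyset$ and $\gamma>\gamma_0$, where $\gamma_0$ depends only on $\Omega$, $\Od$ and $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with (b). Suppose that there are nonzero invisible solutions for a sequence $\gamma_j\to\infty$ of values in $(0,\infty]$. By Lemma \ref{analytic}, none of them vanishes on a time interval. Normalize them and apply Lemma \ref{compact} on $(0,T/2)$, with $\Gamma=\bd$ and $b=0$. We obtain a nonzero invisible solution with $a=0$, and hence with $\theta=0$. The extension of $\varphi$ by zero solves the backward heat equation in $\R^N$ and has compact support in $x$. Being analytic in $x$, it vanishes, which is a contradiction.

We turn to (a). Fix a tubular neighbourhood $\mathcal C$ of $\bd$ in $\Omega$ in which $\chi=1$ and $a=\gamma^{-2}$. On the complex space $L^2(\Omega)^2$, consider
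\[
\mathcal H(\varphi,\theta)=(-\Delta\varphi-\chi\theta,\ \Delta\theta+a\varphi),\qquad D(\mathcal H)=(H^2\cap H_0^1)^2,
\]
and put $\mathcal O(\varphi,\theta)=\dn\varphi$. The operator $\mathcal H$ is a bounded perturbation of a self-adjoint one. Its resolvent belongs to a Schatten class, and $\|(\mathcal H-\mu)^{-1}\|\le(|\im\mu|-C)^{-1}$ for $|\im\mu|>C$. Define
\[
\mathcal Z=\{W:\ \mathcal O(\mathcal H-\mu)^{-1}W=0\text{ for all $\mu$ in the resolvent set}\}.
\]
This is a closed subspace, invariant under the resolvents. The part of $\mathcal H$ in $\mathcal Z$ is densely defined. Its domain consists of vectors with $\mathcal OW=0$, as one sees by letting $\mu\to i\infty$ in $\mu\mathcal O(\mathcal H-\mu)^{-1}W=0$.

\smallskip\noindent\emph{Step 1. An invisible solution takes its values in $\mathcal Z$.}
Let $t_0\in(0,T)$. By Lemma \ref{analytic} and the equations, $U$ is holomorphic with values in $D(\mathcal H)$ near a disc $|t-t_0|\le s$. There $U'=\mathcal HU$ and $\mathcal OU=0$. So the function $F(t,\mu)=\mathcal O(\mathcal H-\mu)^{-1}U(t)$ satisfies $\partial_tF=\mu F$. It is bounded when $t$ is in the disc and $\mu$ is in a half-plane $\im\mu\ge C+1$. Taking $t=t_0+s\bar\mu/|\mu|$, we get $\|F(t_0,\mu)\|\le Ce^{-s|\mu|}$. A holomorphic function with this decay in a half-plane is zero. Since the resolvent set is connected, $U(t_0)\in\mathcal Z$. By continuity, $U(0)\in\mathcal Z$.

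\smallskip\noindent\emph{Step 2. The space $\mathcal Z$ has finite dimension.}
We use the Keldysh-type theorem in \cite[Section XI.9]{DS}: if a densely defined operator in a Hilbert space has a resolvent in a Schatten class, and this resolvent is $O(|\mu|^{-1})$ at infinity on every nonreal ray, then its root vectors span a dense subspace. This applies to the part of $\mathcal H$ in $\mathcal Z$. So it suffices to show that the eigenvalues of this part form a bounded set.

Let $(\varphi,\theta)\in\mathcal Z$ be an eigenvector of norm one, with eigenvalue $\mu$. Then $\dn\varphi=0$ and $|\im\mu|\le C$. Suppose that $\lambda=|\re\mu|\ge1$. From \eqref{rellich} and $\lambda\|w\|^2\le\|\nabla w\|^2+\|(\Delta+\lambda)w\|\|w\|$ we get
\begin{equation}\label{res}
\lambda^{1/2}\|w\|\le C\big(\|(\Delta+\lambda)w\|+\|\dn w\|\big)\qquad\text{for }w\in H^2\cap H_0^1 .
\end{equation}
If $\re\mu=\lambda$, then $\|(\Delta+\lambda)\varphi\|+\|(\lambda-\Delta)\theta\|\le C$. Hence $\|\varphi\|+\|\theta\|\le C\lambda^{-1/2}$.

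If $\re\mu=-\lambda$, then $\|\varphi\|\le C/\lambda$ and $\|(\Delta+\lambda)\theta\|\le C$. The function $\zeta=\theta+2\mu\varphi$ is bounded in $L^2$ and vanishes on $\bd$. It satisfies
\[
(-\Delta-\mu)\zeta=\gamma^{-2}\varphi\quad\text{in }\mathcal C .
\]
Since $\re(-\mu)>0$, Caccioppoli's inequality and elliptic regularity bound $\zeta$ in $H^2$ near $\bd$, uniformly in $\lambda$. So $\|\dn\theta\|=\|\dn\zeta\|\le C$, and \eqref{res} gives $\|\theta\|\le C\lambda^{-1/2}$. In both cases $\lambda$ is bounded.

\smallskip\noindent\emph{Step 3. Use of the condition $\theta(0)=0$.}
By Step 2, $\mathcal Z\subset D(\mathcal H)$ and $\mathcal H\mathcal Z\subset\mathcal Z$. By elliptic regularity, the elements of $\mathcal Z$ are smooth in $\mathcal C$ up to $\bd$. Write $U(0)=(\varphi_0,0)$. In $\mathcal C$ we have $\mathcal H^2=(\Delta^2-\gamma^{-2})I$. So the first components of $\mathcal H^{2j}U(0)$ and $\mathcal H^{2j+1}U(0)$ are, in $\mathcal C$,
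\[
(\Delta^2-\gamma^{-2})^j\varphi_0\qquad\text{and}\qquad-(\Delta^2-\gamma^{-2})^j\Delta\varphi_0 .
\]
They vanish on $\bd$ together with their normal derivatives. Hence the same is true of $\Delta^j\varphi_0$ for every $j$.

If $p$ is the characteristic polynomial of $\mathcal H^2$ on $\mathcal Z$, then $p(\Delta^2-\gamma^{-2})\varphi_0=0$ in $\mathcal C$. The extension of $\varphi_0$ by zero solves this elliptic equation with constant coefficients across $\bd$. It is therefore analytic there, and $\varphi_0=0$ in $\mathcal C$. Thus all the vectors $\mathcal H^jU(0)$ vanish in $\mathcal C$.

If $U(0)\ne0$, their span contains an eigenvector $W$ of $\mathcal H$. This vector vanishes in $\mathcal C$ and satisfies $|\Delta W|\le C|W|$ in $\Omega$. That contradicts the unique continuation theorem for this inequality \cite[Section 17.2]{Hor}, whose Carleman estimate applies to each component. Hence $U(0)=0$. Since $U$ solves a linear differential equation in the finite-dimensional space $\mathcal Z$, it vanishes identically.
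\end{proof}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
In both theorems \eqref{H} holds, and we may take $\gamma_0\ge\gamma_*$. By Proposition \ref{uniq} there is no nonzero invisible solution. Lemma \ref{compact}, with $a_j=a$, then shows that the solutions of \eqref{adj} with $\theta(0)=0$ satisfy
\[
\|U\|_{L^2(0,t_2;\X)}\le C\|\dn\varphi\|_{L^2(\Gamma\times(0,T))}.
\]
Moreover,
\[
\|\varphi(0)\|_{H_0^1}\le C\|\varphi\|_{H^{2,1}(\Omega\times(0,t_2))}\le C\|U\|_{L^2(0,t_2;\X)}.
\]
Together with \eqref{carleq}, these estimates give \eqref{obs}. By Section \ref{s2}, the proof is complete.
\end{proof}

\section{Concluding remarks}\label{s5}

\begin{enumerate}
\item \emph{On hypothesis \eqref{H}.} Analyticity and the condition on $\Od$ are used only to propagate smallness along the boundary, in Theorem \ref{anti} and Proposition \ref{low}. The proof of Theorem \ref{main1} therefore works whenever \eqref{H} holds and $\Omega\setminus\Od$ is compact. We do not treat boundaries that are merely smooth outside $\Gamma$, nor interfaces $\Omega\cap\partial\Od$ that reach $\bd\setminus\Gamma$.

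\item \emph{On the parameters.} The endpoint $\gamma=\gamma_*$ is not considered. In Theorem \ref{main2}, the assumption $\gamma>\gamma_0$ serves only to exclude invisible solutions, and we do not know whether it can be relaxed to $\gamma>\gamma_*$. The weight $\varrho$ has not been optimized, and the compactness argument gives no explicit bound for the cost of the leader.

\item \emph{Nonlinear problems.} Theorem \ref{anti} concerns equations with locally constant coefficients near $\bd\setminus\Gamma$, and Lemma \ref{analytic} uses that the system is autonomous. The semilinear problem raised in \cite[Section 5]{HP} is thus beyond the present method.
\end{enumerate}

\end{document}
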